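# Sharp Optimality Bounds for Binary Segmentation by the Total Variation Flow on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak proved that thresholding the 1-D total variation flow gives the best binary segmentation among those with no more edges. We extend this to all finite weighted graphs, with an unavoidable constant loss. Take the cost of a segmentation to be its misfit, measured from the best unconstrained fit, plus λ times its perimeter. At some time before λ, the thresholded flow costs at most twice the minimum. We also obtain the exact worst-case trade-off under a perimeter budget. Both results are sharp already for rectangular images. Finally, we determine all connected unweighted graphs on which Pollak's statement holds without loss.

## ■ 1 Introduction.

A nonlinear diffusion exchanges intensity between neighboring samples, whereas a segmentation criterion judges the whole signal at once. Pollak [1, Proposition 4.2] showed that in 1-D the two can agree exactly. He evolved a signal by the stabilized inverse diffusion equation (SIDE) with the signum force, which is the 1-D total variation flow. At every time, the level crossings of the solution give the best binary hypothesis among those with no more edges. The same flow can be run on an image or on any graph, so we ask:

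*On which graphs does the thresholded flow remain optimal?* (\*)

Such graphs turn out to be rare. This makes a second question the more important one:

*How much can the thresholded flow lose on the other graphs, and on images in particular?* (\*\*)

Later work explains the 1-D result through total variation regularization. On a path, the regularized signal equals the solution of the flow [2, 3]. On any graph, its level sets solve penalized binary problems [4, 5]. Sufficient conditions for the flow and the regularization to coincide are given in [6, 7]. In [8], a condition is found under which the regularization never splits a region; it covers paths and complete graphs. Closest to our setting is [9], which shows that the flow and the regularization differ on general graphs, and compares their norms and extinction times. We know of no earlier constant-factor guarantee for the level sets of the flow once the two differ.

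Our main aim is to answer (\*\*). In Section 3 we prove three bounds, valid for every finite weighted graph, signal, and threshold. Misfit is always measured from the best unconstrained fit.

- For the cost "misfit + λ · perimeter," some time before λ gives at most **2** times the minimum.
- The time λ itself gives at most **3** times the minimum.
- For any perimeter budget and any γ > 1, some time gives at most **γ²** times the budget and at most **γ/(γ−1)** times the best misfit attainable within the budget.

Subsection 3.1 answers (\*) for connected unweighted graphs. Optimality holds exactly when a simple local condition is met, or when the graph is $K_{3,3}$. Section 4 applies the bounds to detection problems. In Section 5 we show that none of the three bounds can be improved, even for unweighted rectangular images.

These results concern the diffusion itself. The penalized problem can be solved exactly by a minimum cut [10], and we claim no faster algorithm for it. Our flow also allows regions to split, which Example 5.1 shows to be essential. The two conjectures in [1, Section 4.7] concern different 2-D equations and are not addressed here.

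## ■ 2 Background and Notation.

Let $V$ be a finite set of samples with masses $m_i>0$ and symmetric weights $w_{ij}\ge0$, where $w_{ii}=0$. A pair with $w_{ij}>0$ is a *link*. The graph is *unweighted* if all masses and link weights equal 1. An *image* is a signal on an unweighted rectangular grid with four-neighbor links.

Let $\operatorname{Sgn}(x)=\{\operatorname{sgn}x\}$ for $x\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. The *flow* with initial data $f$ is

$$m_i\dot u_i=\sum_j w_{ij}z_{ji},\qquad z_{ji}=-z_{ij}\in\operatorname{Sgn}(u_j-u_i),\qquad u(0)=f. \tag{2.1}$$

We call $z_{ji}$ the *flux* from $j$ to $i$. This is the gradient flow of $\sum_{\{i,j\}}w_{ij}|u_i-u_j|$ for the inner product with weights $m_i$.

The gradient flow of a polyhedral seminorm on a Euclidean space has a unique Lipschitz solution [11], which is piecewise affine with finitely many pieces ([6]; see also [9, Proposition 4.2]). Given a threshold $\alpha$, we can therefore cut the time axis into finitely many open intervals, called *phases*, on each of which $\dot u$ and the signs of all $u_i-u_j$ and $u_i-\alpha$ are constant. We take $z$ to be constant on each phase.

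**Definition 2.1.** A **hypothesis** is a set $S\subseteq V$. Its **perimeter**, **statistic**, and **misfit** are

$$\operatorname{Per}(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad \phi(S)=\sum_{i\in S}m_i(f_i-\alpha),\qquad e(S)=\max_T\phi(T)-\phi(S).$$

Its **cost** is $\eta_\lambda(S)=e(S)+\lambda\operatorname{Per}(S)$. We write

$$\eta_\lambda^*=\min_T\eta_\lambda(T),\qquad e^*(\beta)=\min\{e(T):\operatorname{Per}(T)\le\beta\}.\qquad■$$

Thus $e(S)$ is the sum of $m_i|f_i-\alpha|$ over the samples that $S$ puts on the wrong side of the threshold.

**Definition 2.2.** The flow **generates** the hypotheses $S_t=\{i:u_i(t)>\alpha\}$, with perimeters $\nu(t)=\operatorname{Per}(S_t)$. A graph is **exact** if $e(S_t)=e^*(\nu(t))$ for all $f$, all $\alpha$, and all $t>0$. ■

Up to the convention for samples equal to $\alpha$, Pollak's result says that unweighted paths are exact.

**Example 2.1.** *A graph which is not exact.* Take the unweighted star with four leaves. Start the center at $-5$, one leaf at $0$, and the other leaves at $100$. The center and the first leaf move with velocities $4$ and $-1$, and meet at time $1$. They then separate, with velocities $2$ and $1$. For $\alpha=-1/4$, the set $S_{3/2}$ omits only the first leaf. It has perimeter $1$ and misfit $5$, while $V$ has perimeter $0$ and misfit $4.75$. ■

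In constructions we *pin* samples *high* or *low* by giving them the initial value $M$ or $-M$. Velocities in (2.1) are bounded independently of $f$. Hence, on any given bounded time interval and for large $M$, these samples stay above or below $\alpha$ and all unpinned samples. They then feed constant fluxes to their unpinned neighbors.

With these fluxes prescribed, (2.1) has at most one solution on each connected component of the unpinned samples. Indeed, monotonicity of $\operatorname{Sgn}$ makes $\sum m_i(u_i-u_i')^2$ non-increasing for any two solutions. We may therefore identify the flow on a component by exhibiting one solution there.

## ■ 3 The Flow as an Approximate Optimizer of a Statistic.

Our main result needs no assumption on the graph or on the data.

**Proposition 3.1.** *Fix a finite weighted graph, a signal $f$, and a threshold $\alpha$.*

*(i) For every $\lambda>0$,*

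$$\frac1\lambda\int_0^\lambda\eta_\lambda(S_t)\,dt\le2\eta_\lambda^*.$$

*In particular, $\eta_\lambda(S_t)\le2\eta^*_\lambda$ for some $t\in(0,\lambda)$.*

*(ii) For every $\lambda>0$, $\ \eta_\lambda(S_\lambda)\le3\eta_\lambda^*$.*

*(iii) For every $\beta\ge0$ and $\gamma>1$, there is a time $t>0$ such that*

$$\nu(t)\le\gamma^2\beta\qquad\text{and}\qquad e(S_t)\le\frac{\gamma}{\gamma-1}\,e^*(\beta).$$

No knowledge of the optimum is needed to use these bounds. For (i), one keeps the cheapest hypothesis generated before time $\lambda$. For (iii), one keeps the best fit among the generated hypotheses of perimeter at most $\gamma^2\beta$.

The proof rests on two lemmas. By subtracting a constant from $f$, we assume $\alpha=0$. Summing (2.1) over a set $T$ gives its *outflow*:

$$\Phi(T):=-\sum_{i\in T}m_i\dot u_i=\sum_{i\in T,\,j\notin T}w_{ij}z_{ij}\le\operatorname{Per}(T). \tag{3.1}$$

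Equality holds if $T$ is a superlevel set of the current solution. The first lemma is a graph version of a property proved in the continuum in [12].

**Lemma 3.1.** *The function $\nu$ is non-increasing.*

**Proof.** It is constant on each phase. Let $s$ be an endpoint of a phase. In the phase after $s$, the set $S_t$ consists of $S_s$ and of samples which increase from zero. Hence

$$\nu(t)=\Phi(S_t)\le\Phi(S_s)\le\nu(s).$$

In the phase before $s$, the set $S_t$ consists of $S_s$ and of samples which decrease to zero. For $t$ close to $s$, the set $S_s$ is also a superlevel set of $u(t)$. Hence $\nu(t)=\Phi(S_t)\ge\Phi(S_s)=\nu(s)$. ■

The second lemma locates the loss of optimality. Define

$$A(t)=\int_0^t\nu(s)\,ds,\qquad R(t)=\sum_{i\in S_t,\,j\notin S_t}w_{ij}\int_0^t\bigl(1-z_{ij}(s)\bigr)\,ds .$$

The quantity $R(t)$ measures how far the present boundary has been, in the past, from carrying full outward flux. Each of its terms is non-negative, and $R(t)\le2t\nu(t)$.

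**Lemma 3.2.** *For every $t\ge0$ and every hypothesis $T$,*

$$A(t)\le e(T)+t\operatorname{Per}(T), \tag{3.2}$$

$$e(S_t)=A(t)-t\nu(t)+R(t)\le A(t)+t\nu(t). \tag{3.3}$$

**Proof.** Let $Q(t)=\sum_i m_i\max(u_i(t),0)$. Then $Q(0)=\max\phi$, and $\dot Q=-\Phi(S_t)=-\nu(t)$ on each phase. Thus $Q(t)=Q(0)-A(t)$. Integrating (3.1) for a fixed set $T$ gives

$$\phi(T)=\sum_{i\in T}m_iu_i(t)+\sum_{i\in T,\,j\notin T}w_{ij}\int_0^t z_{ij}(s)\,ds.$$

The right-hand side is at most $Q(t)+t\operatorname{Per}(T)$. For $T=S_t$ it equals $Q(t)+t\nu(t)-R(t)$. Subtracting from $Q(0)$ proves both claims. ■

Inequality (3.2) is the weak duality between flows and cuts. The same feasibility of the time-integrated flux is used in [9, Proposition 5.1].

**Example 3.1** (Example 2.1, continued). The perimeter is $4$ until time $1/4$, then $3$ until time $11/8$, and then $1$. So $A(3/2)=9/2$. The only boundary link at time $3/2$ carried reversed flux for one time unit, so $R(3/2)=2$. Formula (3.3) gives the misfit $9/2-3/2+2=5$. ■

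**Proof of Proposition 3.1.** (i) By (3.3), on every phase,

$$\eta_\lambda(S_t)\le A(t)+(t+\lambda)\nu(t)=\frac{d}{dt}\bigl[(t+\lambda)A(t)\bigr].$$

The average over $[0,\lambda]$ is therefore at most $2A(\lambda)$, and $A(\lambda)\le\eta_\lambda^*$ by (3.2).

(ii) Lemma 3.1 gives $\lambda\nu(\lambda)\le A(\lambda)$. Hence $\eta_\lambda(S_\lambda)\le A(\lambda)+2\lambda\nu(\lambda)\le3A(\lambda)\le3\eta_\lambda^*$.

(iii) Taking $T=\emptyset$ in (3.2) shows that $A$ is bounded, so the step function $\nu$ eventually vanishes. Let $s=\inf\{t>0:\nu(t)\le\gamma^2\beta\}$. By Lemma 3.1, the perimeter bound holds for all $t>s$.

Suppose $s=0$. Then $e(S_t)\le2A(t)\to0$ as $t\to0$. Since $e$ takes finitely many values, $e(S_t)=0$ for small $t>0$.

Suppose $s>0$. Then $A(s)\ge\gamma^2\beta s$, while (3.2) gives $A(\gamma s)\le e^*(\beta)+\gamma s\beta$. The right-hand side of (3.3) is the derivative of $tA(t)$, so

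$$\int_s^{\gamma s}e(S_t)\,dt\le\gamma sA(\gamma s)-sA(s)\le\gamma s\,e^*(\beta).$$

The interval has length $(\gamma-1)s$, so some $t\in(s,\gamma s)$ has the required misfit. ■

### ■ 3.1 Graphs on Which Nothing Is Lost.

If $R(t)=0$, Lemma 3.2 shows that $S_t$ minimizes $\eta_t$. It follows that

$$R(t)=0\quad\Longrightarrow\quad e(S_t)=e^*(\nu(t)). \tag{3.4}$$

The converse can fail, and this affects the answer to (\*). In an unweighted graph, let $d(i,j)$ be the number of samples, other than $i$ and $j$, which are linked to exactly one of them. Call a link $ij$ *bad* if $d(i,j)\ge3$.

**Proposition 3.2.** *A connected unweighted graph is exact if and only if it has no bad link or is the complete bipartite graph $K_{3,3}$.*

The graphs without bad links include paths, cycles, complete graphs, and complete graphs with a matching removed. The only exact rectangular grids are a single row, a single column, and the $2\times2$ grid.

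**Lemma 3.3.** *Consider a phase in which $u_i>u_j$ on an unweighted graph. Then $\dot u_i-\dot u_j\le d(i,j)-2$ if $i$ and $j$ are linked, and $\dot u_i-\dot u_j\le d(i,j)$ otherwise.*

**Proof.** A common neighbor $k$ contributes $z_{ki}-z_{kj}\le0$ to the difference. Every other neighbor contributes at most $1$. The link $ij$, if present, contributes $-2$. ■

**Proof of Proposition 3.2.** Suppose there is no bad link. By Lemma 3.3, $|u_i-u_j|$ is non-increasing on every link. Equal neighbors therefore stay equal; on a path, this is the merging rule of the SIDE in [1]. A strict inequality across a link at time $t$ has then held throughout $[0,t]$. Hence $R(t)=0$, and (3.4) applies.

The substance of the proposition is that $K_{3,3}$ is exact although its equal neighbors can separate, and that it is the only exact graph with a bad link. Both facts are proved in the Appendix. ■

## ■ 4 Detection Problems Approximately Solved by the Flow.

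### ■ 4.1 Two Known Distributions.

Suppose that independent observations $y_i$ have density $g_1$ on an unknown set $S$, and $g_0$ elsewhere, with both densities positive. Take $m_i=1$, $\alpha=0$, and $f_i=\log g_1(y_i)-\log g_0(y_i)$. Then $e(S)$ is the log-likelihood lost relative to unconstrained classification. Proposition 3.1(iii) compares this loss with that of the maximum likelihood hypothesis of perimeter at most $\beta$.

Under a prior proportional to $\exp(-\lambda\operatorname{Per}(S))$, the maximum *a posteriori* hypothesis minimizes $\eta_\lambda$, and parts (i) and (ii) apply. All of these bounds hold for every realization of the data.

### ■ 4.2 The Binary Mumford–Shah Functional.

Take $f=y$ and $\alpha=1/2$, and let $h$ be the indicator of $S$. Then

$$\frac12\sum_i m_i(y_i-h_i)^2+\lambda\operatorname{Per}(S)=\eta_\lambda(S)+\frac12\sum_i m_i\min\{y_i^2,(y_i-1)^2\}.$$

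The last term is non-negative and independent of $S$. The factors $2$ and $3$ therefore hold for this functional too, on every finite weighted graph. The sharpness statements below refer to $\eta_\lambda$.

## ■ 5 Analysis in 2-D.

The only slack in (3.3) is the estimate $R(t)\le2t\nu(t)$. Equality requires the entire present boundary to have carried flux in the wrong direction since time zero. We show that an image can nearly achieve this at all times simultaneously.

**Proposition 5.1.** *Each of the following occurs for some image, with $\alpha=0$.*

*(i) Given $\rho<2$: $\ \eta_1(S_t)>\rho\,\eta_1^*$ for every $t\ge0$.*

*(ii) Given $\rho<3$: $\ \eta_1(S_1)>\rho\,\eta_1^*$.*

*(iii) Given $\gamma>1$ and $\rho<\gamma/(\gamma-1)$: there is a budget $\beta$ such that $e(S_t)>\rho\,e^*(\beta)$ whenever $\nu(t)\le\gamma^2\beta$.*

*(iv) Given any $\rho$: $\ e(S_1)>\rho\,e^*(\nu(1))$.*

Thus no choice of stopping time improves parts (i) or (iii) of Proposition 3.1. Part (iv) shows that the literal 1-D statement fails for images by an unbounded factor. All four parts follow from one construction, in which the history of the perimeter can be prescribed.

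**Proposition 5.2.** *Let $p:[0,\infty)\to[0,\infty)$ be continuous, non-increasing, and eventually zero, with $p(0)>0$. Put $P(t)=\int_0^tp$. There is a sequence of images and normalizing constants $Z>0$ such that, for $\alpha=0$ and uniformly in $t\ge0$,*

$$\nu(t)/Z\ge p(t)-o(1),\qquad e(S_t)/Z\ge P(t)+tp(t)-o(1). \tag{5.1}$$

*Moreover, for each fixed $\theta>0$ there are hypotheses $T_\theta$ with*

$$\operatorname{Per}(T_\theta)/Z\to p(\theta),\qquad e(T_\theta)/Z\to P(\theta)-\theta p(\theta). \tag{5.2}$$

**Proof of Proposition 5.1.** We divide all perimeters and misfits by $Z$, and take $\varepsilon>0$ small.

(i) Let $p(t)=\max\{(1+t)^{-2}-\varepsilon,0\}$. The function $P(t)+(1+t)p(t)$ equals $1-\varepsilon-2\varepsilon t$ up to $t=\varepsilon^{-1/2}-1$, and is constant afterwards. So every $S_t$ has cost at least $(1-\sqrt\varepsilon)^2-o(1)$. The cost of $T_1$ tends to $P(1)\le1/2$.

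(ii) Let $p=1$ on $[0,1]$. The cost of $S_1$ is at least $3-o(1)$, and the cost of $T_1$ tends to $1$.

(iii) Choose $\delta>\gamma$ with $\rho<\delta/(\delta-1)$, and let

$$p(t)=\max\{\delta^2\min(1,t^{-2})-\varepsilon,\,0\}.$$

Put $\beta=\operatorname{Per}(T_\delta)$. Then $\beta\to1-\varepsilon$ and $e(T_\delta)\to2\delta(\delta-1)$. Since $\delta^2-\varepsilon>\gamma^2(1-\varepsilon)$, the condition $\nu(t)\le\gamma^2\beta$ eventually excludes all $t\le1$.

For $1\le t\le\delta/\sqrt\varepsilon$ we have $P(t)+tp(t)=2\delta^2-2\varepsilon t$, and this function is constant afterwards. All remaining times therefore have misfit at least $2\delta(\delta-\sqrt\varepsilon)-o(1)$. For small $\varepsilon$, the ratio $(\delta-\sqrt\varepsilon)/(\delta-1)$ exceeds $\rho$.

(iv) Let $p(t)=1-\varepsilon t$ on $[0,2]$. Eventually $\operatorname{Per}(T_2)<\nu(1)$ and $e(S_1)\ge1$, whereas $e(T_2)\to2\varepsilon$. ■

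### ■ 5.1 A Boundary Which Moves Through Reversed Links.

We build an image which imitates a chain with slowly decreasing link weights and rapidly increasing masses. That neighbors in a weighted chain can meet and separate again is known for regularization [13]. We verify the solution by exhibiting its fluxes, in the manner of the calibrations of [14]. The images are extremely elongated, and we make no attempt to reduce their size.

Fix an integer $n\ge3$, and let $W=n^3$, so that $W\ge6n$. A *cell* with *lifetime* $\tau\in\{1,\dots,n\}$ has $W$ rows and is symmetric under left–right reflection. Moving outward from its central block $B_0$, we meet

$$C_1,\ B_1,\ C_2,\ B_2,\ \dots,\ C_n,\ B_n,\ \text{wall}.$$

- The block $B_k$ has $\ell_k=W^{2k+2}$ columns, for $0\le k\le n$.
- $C_k$ is a single column. Its top $k$ pixels are pinned low and its bottom $k$ pixels are pinned high. Its other $c_k=W-2k$ pixels are called *open*.
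- The wall is a single column pinned high.

*Region* $0$ is $B_0$. On either side, *region* $k\ge1$ consists of $B_k$ and the open pixels of $C_k$. If region $k$ has $\mu_k$ pixels, then $W\ell_k\le\mu_k\le2W\ell_k$, so

$$\mu_{k+1}\ge2nW\mu_k. \tag{5.3}$$

For $1\le k\le n$, let $\sigma_k(t)=1$ when $t<k-1$, and $\sigma_k(t)=-1$ when $t>k-1$. Define continuous functions $x_k$ and $v_k=x_k/\mu_k$ on $[0,n-1]$ by

$$\dot x_0=2c_1,\qquad \dot x_k=c_k\sigma_k-c_{k+1}\sigma_{k+1}\quad(1\le k<n),\qquad \dot x_n=c_n+W, \tag{5.4}$$

$$x_0(0)=-2W\tau,\qquad x_n(n-1)=2nW,\qquad v_k(k)=v_{k+1}(k)\quad(k=n-1,\dots,1).$$

The initial value on region $k$ is $v_k(0)$.

**Lemma 5.1.** *Place any number of cells side by side, with $M$ large. All regions $k\ge1$ are initially positive. A cell of lifetime $\tau$ contributes at least $2(W-2n)$ to $\nu(t)$, and at least $4(W-2n)(t-2)$ to $R(t)$, whenever $0\le t\le\tau-1$.*

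**Proof.** We show that the flow equals $v_k$ on region $k$ during $[0,\tau-1]$. The walls separate the cells, so by Section 2 it suffices to verify this solution in one cell.

*Step 1: sizes.* For $1\le k<n$, the slope of $x_k$ is $2$ before time $k-1$. It is $-(2W-4k-2)$ between times $k-1$ and $k$, and $-2$ afterwards. Downward induction with (5.3), starting from $x_n\le x_n(n-1)=2nW$, gives

$$0<x_k(k)\le1,\qquad \max x_k=x_k(k-1)\le2W+1\le2nW.$$

Also $x_k(0)>2W-6k\ge W$, and $x_n(0)\ge2W$. Hence $x_k\ge W$ on $[0,k-1]$ for all $1\le k\le n$.

*Step 2: order.* We claim that $v_k-v_{k+1}$ has the sign $\sigma_{k+1}$ for $t\neq k$. First let $1\le k<n$.

- On $[0,k-1]$, we have $v_k\ge W/\mu_k>2nW/\mu_{k+1}\ge v_{k+1}$.
- On $[k-1,k]$, $v_k$ decreases and $v_{k+1}$ increases, and they meet at time $k$.
- After time $k$, we have $\dot v_k=-2/\mu_k<-2W/\mu_{k+1}\le\dot v_{k+1}$.

For $k=0$ and $t\le\tau-1$, we have $v_0\le-2W/\mu_0<-2n/\mu_1\le v_1$.

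*Step 3: fluxes in the columns.* By Step 2, each open pixel of $C_k$ receives flux $\sigma_k$ from $B_{k-1}$. The pinned pixels supply one unit at the bottom of the open segment and remove one unit at its top. We pass this unit straight up the column.

From each open pixel we send flux $\sigma_k-\dot v_k$ into $B_k$. This lies in $[-1,1]$, because $\dot v_k$ has the sign $\sigma_k$ and $|\dot v_k|\le1$. Every open pixel now has velocity $\dot v_k$.

*Step 4: fluxes in the blocks.* The high and low pixels of any column $C_j$ make cancelling contributions to an adjacent block. By (5.4) and Step 3, the total flux into $B_k$ is therefore $W\ell_k\dot v_k$.

Let $r_h\in[-2,2]$ be the total flux entering row $h$ of the block through its two ends. The mean of these numbers is $\bar r=\ell_k\dot v_k$. Interpolate the horizontal flux linearly along each row. It stays in $[-1,1]$, and gives each pixel of row $h$ the gain $r_h/\ell_k$. In each column, send the flux

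$$\frac1{\ell_k}\sum_{h'\le h}(r_{h'}-\bar r)$$

from row $h$ to row $h+1$. Its magnitude is at most $4W/\ell_k\le1$. Every pixel of the block now has velocity $\dot v_k$, so (2.1) holds.

*Step 5: the boundary.* At a time $t\le\tau-1$, we have $v_0<0<v_n$. Step 1 also gives $v_k<0$ for $1\le k<t-1$. The least index $\kappa$ with $v_\kappa(t)>0$ thus satisfies $\kappa\ge\max(1,t-1)$.

Counting both sides of the cell, $2c_\kappa$ links join region $\kappa-1$ to region $\kappa$. All of them lie on the boundary of $S_t$. They carried full flux *into* region $\kappa$ for $\kappa-1\ge t-2$ time units, so each contributes at least $2(t-2)$ to $R(t)$. ■

### ■ 5.2 Prescribing the Perimeter.

**Proof of Proposition 5.2.** Choose a positive integer $H$ with $p(H)=0$. Let $q\to\infty$ through the integers, and put $n=qH$. For each $\tau=1,\dots,n$, take

$$\lfloor qp((\tau-1)/q)\rfloor-\lfloor qp(\tau/q)\rfloor$$

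cells of lifetime $\tau$, and place all the cells side by side. The number of cells with lifetime greater than $s$ is $N(s)=\lfloor qp(\lfloor s\rfloor/q)\rfloor$.

Divide the data by $q$, which replaces the solution $u(t)$ by $u(qt)/q$. Set $Z=2Wq$. Lemma 5.1 gives

$$\nu(t)\ge2(W-2n)N(qt+1),\qquad R(t)\ge4(W-2n)(t-2/q)N(qt+1).$$

Consequently, uniformly in $t\ge0$,

$$\nu(t)/Z\ge p(t)-o(1),\qquad R(t)/Z\ge2tp(t)-o(1). \tag{5.5}$$

Let $T_\theta$ consist of all initially positive pixels, together with the central blocks of the cells with $\tau\le q\theta$. Only these blocks are misclassified, so

$$e(T_\theta)=\frac{2W}{q}\sum_{\text{cells with }\tau\le q\theta}\tau=\frac{2W}{q}\left(\int_0^{q\theta}N(s)\,ds-q\theta N(q\theta)\right).$$

Each boundary link of $T_\theta$ either joins one of the other central blocks to an open pixel, or touches a pinned pixel of some column $C_k$. Hence

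$$\operatorname{Per}(T_\theta)=2c_1N(q\theta)+O(qn^2).$$

Since $W=n^3$, these two formulas prove (5.2).

It remains to bound $e(S_t)$, including at times when some cells have outlived their explicit solution. By (3.2) with $T=T_t$, we have $\limsup A(t)/Z\le P(t)$. Together with (5.5), this gives $A(t)/Z\to P(t)$ for every $t$.

For $0<h<t$, Lemma 3.1 gives $h\nu(t)\le A(t)-A(t-h)$. Letting $q\to\infty$ and then $h\to0$, and using (5.5), we obtain $\nu(t)/Z\to p(t)$ for $t>0$. Now consider

$$L(t)=A(t)-t\nu(t)=\int_0^t\bigl(\nu(s)-\nu(t)\bigr)\,ds.$$

This function is non-decreasing by Lemma 3.1, and $L(t)/Z\to P(t)-tp(t)$ pointwise. The limit is continuous, and is constant on $[H,\infty)$. Comparing at a fine finite set of points in $[0,H]$ shows that

$$L(t)/Z\ge P(t)-tp(t)-o(1)$$

uniformly on $[0,\infty)$. Since $e(S_t)=L(t)+R(t)$, adding (5.5) completes the proof of (5.1). ■

We close by explaining why the splitting permitted in (2.1) matters.

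**Example 5.1.** *Permanent merging has no constant-factor guarantee.* Tile a $6r\times6r$ image by $3\times3$ squares. Give the centers of the tiles the value $1$ in the left half and $-1$ in the right half. Give all other pixels the value $0$, and take $\alpha=0$ and $\lambda=1$.

A rule which keeps equal neighbors equal forever assigns one label to the whole connected background. In one half of the image, each of the $2r^2$ centers is then either misclassified or isolated, so the cost is at least $2r^2$ at all times. The left half, taken as a hypothesis, costs $6r$. By Proposition 3.1, the flow (2.1) reaches a cost of at most $12r$. ■

## ■ Appendix. Completion of the Proof of Proposition 3.2.

### ■ A.1 The Graph $K_{3,3}$ Is Exact.

Take $\alpha=0$, and call two samples on the same side *twins*. By Lemma 3.3, the distance between the values of twins is non-increasing. So a strict inequality between twins has held at all earlier times.

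For a link $xy$, say that $x$ *rises above* $y$ at time $s$ if $u_x(s)=u_y(s)$ and $u_x>u_y$ in the next phase. In that phase, $\dot u_x-\dot u_y$ is positive. It equals $-2$ plus four fluxes: two from the twins of $y$ to $x$, and two from $y$ to the twins of $x$. None of the four can be $-1$. The values in that phase are therefore ordered as

$$\text{twins of }y\ \ge\ x\ >\ y\ \ge\ \text{twins of }x.$$

We conclude:

(A.1) *If $x$ rises above $y$ at time $s$, then throughout $[0,s]$, $x$ is strictly highest on its side and $y$ is strictly lowest on its side.*

Fix $t$. By (3.4), we may assume $R(t)>0$. Then some $i\in S_t$ rose above a neighbor $j\notin S_t$ at a time $s<t$. Let $a,b$ be the twins of $j$, and let $k,l$ be the twins of $i$. By (A.1),

$$f_a,f_b>f_j,\qquad f_i>f_k,f_l,\qquad u_a(s)>u_j(s)=u_i(s).$$

We claim that $u_a\ge u_i$ at all times. A failure before $s$ would force $a$ to rise above $i$, giving $f_i<f_k$ by (A.1). A failure after $s$ would force $i$ to rise above $a$, giving $f_a<f_j$. Both are contradictions. In the same way, $u_b\ge u_i$ and $u_j\ge u_k,u_l$ at all times. Hence $S_t=\{i,a,b\}$, which has perimeter $5$.

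Since $i$ is above its twins at time $t$, we have $u_a,u_b\ge u_i>u_k,u_l$ throughout $[0,t]$. On this interval,

$$\dot u_a=-2+z_{ia}<0,\qquad \dot u_a+\dot u_i=-2+z_{bi}+z_{ji}\le0.$$

It follows that $f_a>0$ and $f_a+f_i>0$, and likewise for $b$. Symmetrically, $f_k$, $f_l$, $f_k+f_j$, and $f_l+f_j$ are all non-positive.

Let $T$ maximize $\phi$ subject to $\operatorname{Per}(T)\le5$. The inequalities just obtained show that

$$\phi(S_t)-\phi(T)=\sum_{x\in S_t\setminus T}f_x-\sum_{x\in T\setminus S_t}f_x\ge0,$$

unless $S_t\setminus T=\{i\}$ or $T\setminus S_t=\{j\}$.

Exchanging twins preserves perimeter. So whenever $T$ contains a sample, it also contains every twin with a larger initial value. In the first exceptional case, $T$ therefore contains $a,b$ and none of $i,k,l$. In the second, it contains $j,a,b$ and neither of $k,l$. Both cases give $\operatorname{Per}(T)\ge6$, which is impossible. Thus $S_t$ is optimal. ■

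### ■ A.2 No Other Graph with a Bad Link Is Exact.

We generalize Example 2.1. Choose a sample $i$ and a set $J\not\ni i$ joined to $i$ by exactly one link. Pin every other sample. For $x\in J\cup\{i\}$, let $g_x$ be its number of high neighbors minus its number of low neighbors, and put $g_J=\sum_{x\in J}g_x$. Suppose that:

1. $g_J\in\{-1,0\}$;
2. $g_i-1>(g_J+1)/|J|$;
3. whether the flux from $i$ is $+1$ or $-1$, there are fluxes in $[-1,1]$ inside $J$ which give all its samples the same velocity.

Then the graph is not exact. To see this, start $J$ at $0$, and start $i$ below it so that they meet at time $1$. Before that time, $J$ has velocity $(g_J-1)/|J|<0$, and $i$ has the larger velocity $g_i+1$. Afterwards the velocities are $(g_J+1)/|J|$ and $g_i-1$, so $i$ moves above $J$.

Shortly after time $1$, both values are still negative. Choose $\alpha$ between them. Adding $J$ to $S_t$ changes the perimeter by $-(g_J+1)\le0$ and increases $\phi$ by $-\alpha|J|>0$. So $S_t$ is not optimal.

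It remains to find such a configuration. Let $ij$ be a bad link. Apart from $i$ and $j$, let $n_i$ samples be linked only to $i$, let $n_j$ be linked only to $j$, and let $n_0$ be linked to both. Assume $n_i\ge n_j$.

*Case 1: some bad link has $(n_i,n_j,n_0)\ne(2,2,0)$.* Take $J=\{j\}$, and pin the first group high. Let $s_j$ and $s_0$ be the high-minus-low counts in the other two groups. The conditions become

$$s_j+s_0\in\{-1,0\},\qquad n_i-s_j\ge3.$$

If $(n_i,n_j)\neq(2,2)$, choose $s_j\in\{-1,0\}$ with the parity of $n_j$. The second condition holds because either $n_i\ge3$ or $(n_i,n_j)=(2,1)$. A suitable $s_0\in\{-1,0,1\}$ with the parity of $n_0$ satisfies the first. If $n_i=n_j=2$ and $n_0\ge1$, take $s_j=-2$, and take $s_0\in\{1,2\}$ with the parity of $n_0$.

*Case 2: every bad link joins two samples of degree three with no common neighbor.* Let the neighbors of $i$ be $j,a,b$, and those of $j$ be $i,k,l$. Pin $a$ and $b$ high, so that $g_i=2$.

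Suppose we can pin $l$ low and arrange $g_k=0$ for $J=\{j,k\}$. Then $g_J=-1$, and conditions 1 and 2 hold. Condition 3 holds with $z_{kj}=1$ while $i$ is below $J$, and $z_{kj}=0$ while it is above. The roles of $k$ and $l$ may also be exchanged. There are two subcases.

*The samples $k$ and $l$ are linked.* Then $jk$ and $jl$ are not bad, so each of $k,l$ has at most one neighbor outside $\{j,k,l\}$. If one of them, say $k$, has such a neighbor, we pin it high and obtain $g_k=0$. If neither does, take $J=\{j,k,l\}$ instead. Then $g_J=0$, and all three conditions hold, with fluxes $\pm1/3$ on $jk$ and $jl$.

*The samples $k$ and $l$ are not linked.* Then $d(j,k)=1+\deg k$, so $k$ has degree one or three. We can arrange $g_k=0$ unless the other two neighbors of $k$ are $a$ and $b$. The same is true of $l$.

In the only remaining situation, $k$ and $l$ are both linked to $a$ and $b$. Each of $j,k,l$ is then linked to exactly one of $i,a$. So $ia$ is bad, and $a$ has degree three; the same holds for $b$. The graph is connected, so it is $K_{3,3}$, with sides $\{i,k,l\}$ and $\{j,a,b\}$. ■
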